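# Is Linearity Necessary for Secure Repair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Bruck showed that a lost share of any linear secret sharing scheme can be repaired securely in two rounds, without a trusted dealer. We ask what happens when the scheme is not linear. We consider rate-optimal $(n,k,r,z)$ schemes over arbitrary finite alphabets, and perfectly secure protocols run by $t$ failed nodes and $n-r$ helpers.

If $z>k$, then every single failure can be repaired from every such helper set if and only if the shares form an additive code. For simultaneous failures the repairable class is larger, and two rounds no longer suffice. When $z\ge k+\max(t,2t-2)$ we characterize this class and determine the exact number of rounds for every scheme in it. Together with known honest-majority protocols, this settles $t\le2$ for all parameters. The number of rounds can grow linearly with the share length.

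Finally, for even $z$ we give an ideal threshold scheme with an $L$-symbol message for which the minimum leakage of a zero-error single repair is exactly a fraction $\frac{z}{z+2}(1-\frac1L)$ of the message.

## I. Introduction

An $(n,k,r,z)$ secret sharing scheme stores $k$ message symbols on $n$ nodes, survives the loss of $r$ nodes, and hides the message from any $z$ nodes. A secure repair scheme restores lost shares while still hiding the message from every $z$ nodes. Huang and Bruck [9] gave a two-round repair scheme that uses only one property of the underlying code: the lost share is a linear function of the helpers' shares. Stinson and Wei [13] studied a related protocol for Shamir's scheme. Both protocols work with any $n-r$ helpers, which is all that survive $r$ failures. Both amount to a secure summation, whose communication cost is now known exactly [14].

This paper asks for the converse. Does secure repairability force a scheme to be linear? And if a scheme can be repaired at all, can it be repaired in two rounds? We study rate-optimal schemes, those with $k=n-r-z$. They include all ideal threshold schemes. Suppose that $t$ failed nodes and $n-r$ helpers take part. If $z<k+t$, most participants are honest and general multi-party computation applies [2], [3]. The questions therefore concern $z\ge k+t$.

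The closest earlier results are on private computation without an honest majority. Chor and Kushilevitz [5] showed that a privately computable Boolean function is an exclusive-or of local functions. Kushilevitz [11] characterized the two-party case by an alternating decomposition and obtained a round hierarchy for it. Agarwal, Anand and Prabhakaran [1] showed that a function with one receiver, private against all coalitions, must form a system of commuting permutations. They also gave a stronger sufficient condition; see also [7]. For $k=t=1$ the repair function is a Latin hypercube in their setting, and we do not claim that special case of Theorem 2 as new.

We borrow the partition argument from [5], [11] and the use of commuting permutations from [1]. Repair differs in having several receivers with different outputs, a collusion threshold as low as one half, and many helper sets that one code must serve. Reductions to two parties do not characterize multi-party privacy in general [4]. Our round bound follows several overlapping partitions through the execution, and uses each to constrain the others.

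The results are organized as follows. In Section II we define *sum codes*, which are described by one equation over an abelian group, and a parameter $d$ called the *depth*. We repair any sum code of finite depth in $d+1$ rounds. Section III constructs nonlinear schemes of every depth, including infinite depth. In Section IV we prove that secure repair with $z\ge k+t$ requires a sum code. We deduce that, for $z>k$, repairing all single failures requires an additive code. Section V proves a lower bound on the number of rounds. For fixed sets of helpers and failed nodes, the outcome is:

| Range of $z$ | Secure repair is possible | Minimum number of rounds |
|---|---|---|
| $z<k+t$ | always, by [2], [3] | $2$ |
| $z\ge k+\max(t,2t-2)$ | exactly for sum codes of finite depth $d$ | $d+1$ |
| the $t-2$ values in between, if $t\ge3$ | only for sum codes; finite depth suffices | at most $d+1$ |

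Section VI shows that the failure of secure repair can be severe. For an explicit threshold scheme, and whenever $t+1$ divides $z$, leakage is minimized by entrusting all but one message symbol to a randomly chosen node.

## II. Secure repair of sum codes

Let $Q$ be a set of size $q\ge2$, and let $k,r,z\ge1$. An $(n,k,r,z)$ scheme maps a uniform message $\mathbf m\in Q^k$ randomly to shares $\mathbf c\in Q^n$. Any $n-r$ shares determine $\mathbf m$, and any $z$ shares are independent of it. **All schemes in this paper are rate-optimal**, and we write $K=k+z=n-r$.

We recall an observation from the proof of [9, Theorem 4]. For disjoint sets $A,B$ of sizes $z,k$,
$$k\log q=I(\mathbf m;c_B\mid c_A)=H(c_B\mid c_A)-H(c_B\mid \mathbf m,c_A).$$
The first entropy must equal $k\log q$ and the second must vanish. Hence any $K$ shares are uniform, and, given any $z$ shares, $\mathbf m$ and $\mathbf c$ determine each other. So $\mathbf c$ is uniform on an MDS code $C$: any $K$ coordinates take each value exactly once. We write $C_N$ for the projection of $C$ on $N\subseteq[n]$.

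Two codewords that agree on a set $A$, with $|A|<K$, are joined by a *chain* of codewords in which consecutive words agree on $K-1$ coordinates including $A$. To obtain it, extend $A$ to a $K$-set and change the added coordinates one at a time. The same holds in $C_N$ when $|N|\ge K$.

**Definition 1.** *(Secure repair of $F$ from $I$)* Let $I,F\subseteq[n]$ be disjoint, with $|I|=K$ and $|F|=t\ge1$, and put $N=I\cup F$. Helper $i\in I$ has input $c_i$, the nodes in $F$ have no input, and all other nodes are offline. The nodes in $N$ use independent coins and exchange messages from finite sets over private pairwise channels, for a fixed number of synchronous rounds. The *view* $v_A$ consists of the coins and received messages of the nodes in $A\cap N$. We require:

- (Repairability) $H(c_e\mid v_e)=0$ for every $e\in F$.
- (Security) $I(\mathbf m;c_A,v_A)=0$ for every $A\subseteq[n]$ of size $z$.

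This adapts [9, Definition 1] to several failures, and lets a failed node use its own coins when decoding. Note that every assignment of inputs to $I$ comes from exactly one codeword.

**Lemma 1.** *A protocol is secure if and only if, for every $A$ with $|A|\le z$, the law of $v_A$ given $\mathbf c$ depends only on $c_A$.*

*Proof.* For $|A|=z$ we have $I(\mathbf m;c_A,v_A)=I(\mathbf m;v_A\mid c_A)=I(\mathbf c;v_A\mid c_A)$, which gives the equivalence for these sets. For smaller $A$, join two codewords that agree on $A$ by a chain. Consecutive words agree on a $z$-set containing $A$, so they give $v_A$ the same law. ∎

Applebaum, Brakerski and Tsabary [2] proved that every finite multi-party functionality has a two-round protocol with perfect correctness and perfect privacy against any passive minority. Since $|N|=k+z+t$, Lemma 1 gives a two-round repair scheme whenever $z<k+t$. We now describe a class of codes that can be repaired for every $z$.

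**Definition 2.** *(Sum code and depth)* The code $C_N$ is a *sum code* if there are an abelian group $G$ and maps $\phi_i:Q\to G$ such that
$$C_N=\Big\{c\in Q^N:\ \sum_{i\in N}\phi_i(c_i)=0\Big\},$$
and $c_R\mapsto\sum_{i\in R}\phi_i(c_i)$ is a bijection $Q^R\to G$ for every $t$-set $R\subseteq N$.

Put $X_i=\phi_i(Q)$ and identify $c_i$ with $x_i=\phi_i(c_i)$. For $j\in F$ and $s\ge0$ define subgroups
$$V_j^0=G,\qquad U_j^s=\big\langle (X_j-X_j)\cap V_j^s\big\rangle,\qquad V_j^{s+1}=\sum_{i\in F\setminus\{j\}}U_i^s. \tag{1}$$
The *depth* $d$ is the least $s$ such that $U_j^s=0$ for all $j\in F$. It is infinite if there is no such $s$.

The sets $X_i$ need not be subgroups. In the construction below, node $j$ knows $x_j$ modulo $V_j^s$ after stage $s$, so its estimate of $x_j$ has an error in $U_j^s$. The other failed nodes use that estimate in the next stage. For $t=1$ the depth is always 1.

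**Construction 1.** *(Iterated secure repair)* Let $C_N$ be a sum code of finite depth $d$, and order each $X_j$. Set $y_i^s=x_i$ for $i\in I$ and all $s$. For $j\in F$, let $y_j^0$ be the first element of $X_j$.

1. In round 1, for each $s\in[d]$, each $e\in F$ and each pair $i<i'$ in $N\setminus\{e\}$, node $i$ sends node $i'$ a fresh uniform key in $G/V_e^s$. Let $\kappa_i^{s,e}$ be the sum of the keys for $(s,e)$ sent by $i$, minus the sum of those it received.
2. In round $s+1$, for $s\in[d]$ and each $e\in F$, every $i\in N\setminus\{e\}$ sends $y_i^{s-1}+\kappa_i^{s,e}\in G/V_e^s$ to $e$. Node $e$ negates the sum of these messages and lets $y_e^s$ be the first element of $X_e$ in the resulting coset.
3. Node $e$ outputs $y_e^d$.

Each pair $(s,e)$ is one run of the standard masked summation [6].

**Theorem 1.** *For a sum code of finite depth $d$, Construction 1 securely repairs $F$ from $I$ in $d+1$ rounds.*

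*Proof.* We claim that $y_j^s$ is the first element of $X_j$ in $x_j+V_j^s$, for all $j\in F$. This holds for $s=0$. If it holds for $s-1$, then $x_j-y_j^{s-1}\in U_j^{s-1}\subseteq V_e^s$ for all $j\in F\setminus\{e\}$. The keys cancel, so the sum received by $e$ is $\sum_{i\ne e}x_i=-x_e$ modulo $V_e^s$. This proves the claim. Since $x_e-y_e^d\in U_e^d=0$, repairability follows.

For security, fix $\mathbf c$ and a coalition $A$. By the claim, every $y_i^s$ is a function of $c_i$. The summations use independent keys, so we may consider them separately.

*Case 1: $e\notin A$.* In summation $(s,e)$ the coalition sees only uniform keys.

*Case 2: $e\in A$.* Condition on the keys known to $A$. The keys between nodes outside $A$ make the messages from those nodes uniform subject to their sum. That sum is determined by $x_e$, the known keys, and the values $y_i^{s-1}$ for $i\in A\cap N$.

In both cases the law of the view depends only on $c_A$, and Lemma 1 applies. ∎

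The construction sends $dt\binom{|N|}2$ messages, each of at most $t$ symbols. The subgroups in (1) decrease with $s$, and they remain constant once a step changes none of the $U_j^s$. Since $|G|=q^t$, a finite depth is at most $t^2\log_2q$.

## III. Layered secret sharing schemes

We obtain nonlinear schemes by stacking copies of the ramp version of Shamir's scheme [12], shifting each copy by a function of the previous one.

**Construction 2.** *(Layered scheme)* Let $p>n$ be prime, let $\alpha_1,\dots,\alpha_n\in\mathbb F_p$ be distinct and nonzero, and let $Q=\mathbb F_p^L$. With independent uniform keys $u_{b,l}$, define for $l\in[L]$
$$f_l(\alpha)=\sum_{a=1}^k m_{a,l}\,\alpha^{a-1}+\sum_{b=1}^z u_{b,l}\,\alpha^{k+b-1}+\lambda_l\,\alpha^K .$$
Node $i$ stores $c_{i,l}=f_l(\alpha_i)$ for $l\in[L]$. We set $\lambda_1=0$ and consider two rules.

- *Scheme A:* $\lambda_{l+1}=\sum_{i=1}^n c_{i,l}^2$.
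- *Scheme B* (for $k=1$): $\lambda_{l+1}=m_{1,l}^2$.

Any $K$ nodes can decode the layers in order, since they know $\lambda_l$ on reaching layer $l$. Given the message and the earlier layers, any $z$ symbols of layer $l$ are uniform. Thus both are rate-optimal $(n,k,r,z)$ schemes. Scheme B is used in Section VI.

Let $h_1,\dots,h_n\in\mathbb F_p^r$ be the columns of a parity-check matrix of the Reed–Solomon code of dimension $K$ on the points $\alpha_i$. Any $r$ of them are independent. Put $h_0=\sum_i\alpha_i^Kh_i$. This vector is outside the span of any $r-1$ columns, since otherwise a monic polynomial of degree $K$ would have $K+1$ roots.

**Lemma 2.** *Let $t=r\ge2$. For every $F$, Scheme A is a sum code of depth $L$.*

*Proof.* Take $G=(\mathbb F_p^r)^L$ and
$$\phi_i(c_i)=\big(h_ic_{i,l}-h_0c_{i,l-1}^2\big)_{l\in[L]},\qquad c_{i,0}=0.$$
The equation $\sum_i\phi_i(c_i)=0$ describes the code. Bijectivity on $r$-sets follows by solving one layer at a time.

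We show by induction, for $0\le s\le L$, that $\phi_j(c)-\phi_j(c')\in V_j^s$ if and only if $c,c'\in Q$ agree in their first $s$ layers. This is trivial for $s=0$. Assume it for some $s<L$. Changing one layer from $0$ to $\pm1$, and using that $p$ is odd, gives
$$U_j^s=0^s\times\langle h_j\rangle\times\langle h_j,h_0\rangle^{L-s-1}.$$
Therefore
$$V_j^{s+1}=0^s\times\langle h_i:i\in F\setminus\{j\}\rangle\times(\mathbb F_p^r)^{L-s-1}.$$
The middle factor does not contain $h_j$, which proves the statement for $s+1$. Hence $U_j^s\ne0$ for $s<L$, and $U_j^L=0$. ∎

The next example arranges the shifts in a cycle. It is modelled on the full-rank tilings of [8].

**Lemma 3.** *Let $t=r\ge2$. There is a rate-optimal scheme that is a sum code of infinite depth whenever $\{1,2\}\subseteq F$.*

*Proof.* Let $a_{i,l}$, $l\in[5]$, be the shares of five independent unshifted layers. Let $\beta=1$ if $a_{1,5}=0$, and $\beta=0$ otherwise. Set $c_{i,l}=a_{i,l}$, except that
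$$c_{2,2}=a_{2,2}+\beta c_{1,1}^2,\qquad c_{1,3}=a_{1,3}+c_{2,2}^2,$$
$$c_{2,4}=a_{2,4}+(1-\beta)c_{1,3}^2,\qquad c_{1,1}=a_{1,1}+c_{2,4}^2 .$$
Order the layers as $5,2,3,4,1$ if $\beta=0$, and as $5,4,1,2,3$ if $\beta=1$. Each layer is then shifted by a function of earlier ones. So this is a rate-optimal scheme, by the argument used for Construction 2.

The checks $\sum_ih_ia_{i,l}=0$ make it a sum code. For a share $w\in\mathbb F_p^5$, take $\phi_i(w)=(h_iw_l)_l$ for $i\ge3$, and
$$\phi_1(w)=\big(h_1w_1,\ h_1w_2-\beta h_2w_1^2,\ h_1w_3,\ h_1w_4-(1-\beta)h_2w_3^2,\ h_1w_5\big),$$
$$\phi_2(w)=\big(h_2w_1-h_1w_4^2,\ h_2w_2,\ h_2w_3-h_1w_2^2,\ h_2w_4,\ h_2w_5\big),$$
where $\beta$ indicates $w_5=0$. Bijectivity on $r$-sets again follows layer by layer.

Let $W=\langle h_1\rangle\times\langle h_2\rangle\times\langle h_1\rangle\times\langle h_2\rangle\times0$. The differences of $\phi_1$ obtained by changing $w_1$ or $w_3$ generate $W$. So do the differences of $\phi_2$ obtained by changing $w_2$ or $w_4$. Induction in (1) gives $W\subseteq U_1^s\cap U_2^s$ for all $s$. ∎

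## IV. Necessity of the group structure

We use the standard product property of protocols. Partition $N$ into parts, and let $\tau$ list the messages sent between different parts. Then $\tau$ occurs exactly when each part, fed its incoming messages from $\tau$, sends its outgoing messages in $\tau$. For each part this is a condition on its own inputs and coins.

**Lemma 4.** *Suppose a protocol satisfies repairability. For any partition of $N$, the set $B(\tau)$ of words of $C_N$ under which $\tau$ has positive probability is a Cartesian product over the parts.*

*Proof.* For each part, choose a word of $B(\tau)$ and an execution on that word which produces $\tau$. Give the part its inputs and coins from this execution. The combined inputs belong to a codeword, because $|I|=K$. The combined execution produces $\tau$, and every failed node keeps its output. By repairability, that codeword is the spliced word. ∎

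Call $C_N$ *rectangular at* $S\subseteq N$ if, for $u,u'\in Q^S$ and $w,w'\in Q^{N\setminus S}$,
$$(u,w),\ (u',w),\ (u,w')\in C_N\ \Longrightarrow\ (u',w')\in C_N.$$
Equivalently, the sets of completions of any two words on $S$ are equal or disjoint. Rectangularity at every $S$ is the parallelogram property of universal algebra [10].

**Lemma 5.** *If $z\ge k+t$ and $F$ can be securely repaired from $I$, then $C_N$ is rectangular at every $S$.*

*Proof.* First let $k+t\le|S|\le z$, so that both sides have at most $z$ nodes. Choose $\tau$ with $(u,w)\in B(\tau)$. Each side can compute $\tau$ from its shares and view. Lemma 1 therefore puts $(u',w)$ and $(u,w')$ in $B(\tau)$, and Lemma 4 gives $(u',w')\in C_N$.

By symmetry, it remains to treat $|S|<k+t$. Using a chain, we may assume that $w$ and $w'$ differ in at most $t+1$ places. Choose $T\subseteq N\setminus S$ of size $k+t$ containing these places. Rectangularity at $T$ gives $(u',w')\in C_N$. ∎

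**Theorem 2.** *If $z\ge k+t$ and $F$ can be securely repaired from $I$, then $C_N$ is a sum code.*

*Proof.* We have $K\ge t+2$. Relabel the symbols so that the all-zero word is in $C_N$. For $|S|\le K$, write $u\sim u'$ if $u,u'\in Q^S$ have the same completions. A *switch on $S$* replaces $c_S$ by an equivalent word in an arbitrary $c\in Q^N$. We use two facts.

(i) Switches preserve membership in $C_N$. A switch on $S$ is also a switch on any superset of size at most $K$.

(ii) If $R\subseteq S$ and $|R|=t$, each equivalence class on $S$ contains exactly one word with given values on $S\setminus R$. Indeed, by Lemma 5 a class consists of the words having one fixed completion. That completion and the given values prescribe $K$ coordinates.

*Step 1: a normal form.* Fix a $t$-set $R$. For $i\notin R$ and $a\in Q$, define $\pi_{i,a}:Q^R\to Q^R$ by
$$(a,y)\sim(0,\pi_{i,a}y)\quad\text{on }\{i\}\cup R.$$
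By (ii) this is a permutation, and $\pi_{i,0}$ is the identity. For $i\ne j$, the permutations $\pi_{i,a}$ and $\pi_{j,b}$ commute. To see this, clear coordinates $i$ and $j$ in either order. The results are equivalent on $R\cup\{i,j\}$ by (i), and hence equal by (ii). Define
$$\Pi_R(c)=\Big(\prod_{i\notin R}\pi_{i,c_i}\Big)(c_R).$$
Switches on the sets $R\cup\{i\}$ turn $c$ into the word that equals $\Pi_R(c)$ on $R$ and zero elsewhere.

A switch on any $S\supseteq R$ preserves $\Pi_R$: clear $S\setminus R$ first, and apply (i) and (ii). Thus the fibres of $\Pi_R$ are exactly the classes generated by switches on the sets $R\cup\{i\}$. The fibre of zero is $C_N$, since no other codeword is supported on $R$.

*Step 2: the fibres do not depend on $R$.* Let $R'$ be a $t$-set with $|R\cup R'|=t+1$. A switch on $R\cup\{i\}$ is a switch on $R\cup R'\cup\{i\}$, which has size at most $t+2\le K$. It therefore preserves $\Pi_{R'}$. By symmetry, $\Pi_R$ and $\Pi_{R'}$ have the same fibres. Exchanging one element at a time extends this to all $t$-sets.

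Let $\Omega$ be the set of these $q^t$ fibres, and let $[c]$ be the fibre of $c$. Every fibre contains a word vanishing on any prescribed set of at most $K$ coordinates, since we may choose $R$ outside that set.

*Step 3: the group.* For $i\in N$ and $a\in Q$, define $\theta_{i,a}$ on $\Omega$ by choosing a representative with $c_i=0$ and changing $c_i$ to $a$. For any $R$ not containing $i$, this acts as $\pi_{i,a}$ on the values of $\Pi_R$. So it is a well-defined permutation. Choosing $R$ outside $\{i,j\}$ shows that $\theta_{i,a}$ and $\theta_{j,b}$ commute for $i\ne j$.

For $i=j$, choose $R$ not containing $i$ and put $y=\pi_{i,a}(0)$, so that $(a,0)\sim(0,y)$. Using representatives that vanish on $R\cup\{i\}$, we obtain
$$\theta_{i,a}=\prod_{j'\in R}\theta_{j',y_{j'}}.$$
Every factor on the right commutes with $\theta_{i,b}$. Hence the group $G$ generated by all the $\theta_{i,a}$ is abelian.

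Since $[c]=\big(\prod_i\theta_{i,c_i}\big)[0]$, the group is transitive on $\Omega$. A transitive abelian permutation group is regular. Writing $G$ additively and setting $\phi_i(a)=\theta_{i,a}$, we conclude that $c\in C_N$ if and only if $\sum_i\phi_i(c_i)=0$. The words supported on any $t$-set represent each fibre once, which is the required bijectivity. ∎

For single failures, the groups obtained from different helper sets must be compatible. Call $C$ *additive* if each of the $n$ copies of $Q$ can be given an abelian group structure so that $C$ is a subgroup of the product. This is a condition on the shares; it does not restrict how the message is decoded from them.

**Theorem 3.** *Let $z>k$. Every node can be securely repaired from every set of $n-r$ other nodes if and only if $C$ is additive. In that case two rounds suffice.*

*Proof.* If $C$ is additive, then $c_e$ is a homomorphic image of $c_I$. So $c_e=\sum_{i\in I}\phi_i(c_i)$, and the $\phi_i$ are bijections by the MDS property. Theorem 1 applies with $d=1$.

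Conversely, fix $I$ and relabel so that $0\in C$. By Theorem 2, for each $e\notin I$ we can identify the alphabet of node $e$ with an abelian group $G_e$ so that
$$c_e=\sum_{i\in I}\phi_{e,i}(c_i).$$
Here the $\phi_{e,i}$ are bijections, and after subtracting constants $\phi_{e,i}(0)=0$. Fix one such $e$, and use $\phi_{e,i}$ to identify the alphabet of each $i\in I$ with $G_e$. It suffices to show that $\phi_{f,i}:G_e\to G_f$ is a homomorphism for all $f\notin I\cup\{e\}$ and $i\in I$.

Let $X\subseteq G_e\times G_f$ be the graph of $\phi_{f,i}$, and let $N'=(I\setminus\{i\})\cup\{e,f\}$. In $C_{N'}$, the completions of a word $u$ on $I\setminus\{i\}$ form the translate
$$X+\sum_{j\in I\setminus\{i\}}\big(u_j,\phi_{f,j}(u_j)\big).$$
Every translate occurs. Indeed $K\ge3$, so some codeword has $c_i=0$ and any prescribed $(c_e,c_f)$.

The set $N'$ is the set of participants in a single repair, so Lemma 5 applies to it. Hence translates of $X$ are equal or disjoint. As $0\in X$, we get $X+x=X$ for every $x\in X$. So the graph is a subgroup, as required. ∎

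In particular, Theorem 3 covers every ideal threshold scheme with threshold between $3$ and $n-1$.

## V. Lower bound on the number of rounds

**Lemma 6.** *In a secure protocol, if $|A|\le z$, the law of the view of $A$ after one round does not depend on the inputs outside $A$.*

*Proof.* The first-round messages from a helper $i\notin A$ to $A$ have a law that depends only on $c_i$. By Lemma 1, it also depends only on $c_A$. The pair $(c_i,c_A)$ takes all values, so the law is constant. Given the inputs, different senders act independently in the first round. ∎

Taking $A$ to be one failed node shows that secure repair always needs two rounds. The general bound is as follows.

**Theorem 4.** *Let $z\ge k+\max(t,2t-2)$. Then $F$ can be securely repaired from $I$ if and only if $C_N$ is a sum code of finite depth $d$. The minimum number of rounds is exactly $d+1$. In particular, $d$ does not depend on the choice of $G$ and the $\phi_i$.*

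*Proof.* By Theorems 1 and 2, it suffices to fix a sum-code representation and show that a secure repair scheme with $\rho$ rounds has $\rho\ge d+1$. Lemma 6 settles $t=1$, so let $t\ge2$. Extend the protocol by empty rounds.

Write $\sigma(\cdot)$ for the sum in $G$ of a tuple of shares. Call $J\subseteq I$ a *block* if $|J|=k+t-1$. A block has at least $t$ nodes, so changing its inputs can change their sum by any element of $G$. Also $2(k+t-1)\le K$, so every block is disjoint from some other block.

Say that a view is *$(J,U)$-invariant* if it has the same law under any two inputs that agree outside $J$ and whose sums differ by an element of $U$. We prove the following statements for all $s\ge0$, each simultaneously for all $j\in F$ and all blocks $J$.

- $(\mathrm P_s)$ After $s+1$ rounds, the view of $(I\setminus J)\cup\{j\}$ is $(J,V_j^s)$-invariant.
- $(\mathrm Q_s)$ After $s+2$ rounds, the view of $N\setminus(J\cup\{j\})$ is $(J,U_j^s)$-invariant.

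The set in $(\mathrm P_0)$ has $z-t+2\le z$ nodes, so $(\mathrm P_0)$ follows from Lemma 6.

*Step 1: $(\mathrm Q_s)$ implies $(\mathrm P_{s+1})$.* Write the difference of the two sums as $\sum_{i\in F\setminus\{j\}}u_i$, with $u_i\in U_i^s$. Pass from one input to the other in $t-1$ moves. Each move changes only the inputs on $J$ and adds one $u_i$ to the sum. By $(\mathrm Q_s)$, this move preserves the law of the view of $N\setminus(J\cup\{i\})$ after $s+2$ rounds. That set contains $(I\setminus J)\cup\{j\}$.

*Step 2: $(\mathrm P_s)$ implies $(\mathrm Q_s)$.* Put $D=J\cup\{j\}$ and $T=N\setminus D$, so that $|T|=z$. Write the input as $(y,w)$, with $y$ on $J$ and $w$ on $I\setminus J$. Let $\tau$ consist of the messages from $T$ to $D$ in the first $s+1$ rounds, and those from $D$ to $T$ in the first $s+2$ rounds. Fix a value of $\tau$ that is possible under some input $(y_0,w_0)$. By the product property,
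$$\Pr[\tau\mid y,w]=a(y)\,b(w),$$
where $a$ and $b$ are the probabilities that $D$ and $T$, respectively, send their messages in $\tau$. Given $\tau$, the law of the view of $T$ after $s+2$ rounds depends only on $w$. It is therefore enough to prove
$$a(y)=a(y')\quad\text{whenever }\sigma(y)-\sigma(y')\in U_j^s. \tag{2}$$

Let $\tau^-$ be the part of $\tau$ in the first $s+1$ rounds. Its probability is $a^-(y)b(w)$, with the same factor $b$, and $a^-(y_0)\ge a(y_0)>0$. Choose a block $J'$ disjoint from $J$. The set $D$ can compute $\tau^-$ after $s+1$ rounds, and $D\subseteq(I\setminus J')\cup\{j\}$. So $(\mathrm P_s)$ for $J'$ shows that $b(w)$ is unchanged when the inputs on $J'$ are altered so as to shift $\sigma(w)$ by an element of $V_j^s$. Consequently
$$\Gamma=\Big\{-\sigma(w)-\sum_{i\in F\setminus\{j\}}x_i\ :\ b(w)>0,\ x_i\in X_i\Big\}$$
is a union of cosets of $V_j^s$.

Take $\gamma\in\Gamma$, represented by $w$ and $(x_i)$. For every $y$ with $\sigma(y)\in\gamma-X_j$, the codeword with input $(y,w)$ has the same shares on $T$, namely $w$ and $(x_i)$. Lemma 1 for $T$ says that $a(y)b(w)$ is the same for all these $y$. Since $b(w)>0$, there is a number $\eta(\gamma)$ such that
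$$a(y)=\eta(\gamma)\quad\text{whenever }\sigma(y)\in\gamma-X_j. \tag{3}$$

Let $\xi,\xi'\in X_j$ with $\xi'-\xi\in V_j^s$, and put $\gamma'=\gamma+\xi'-\xi\in\Gamma$. Some $y$ has $\sigma(y)=\gamma-\xi=\gamma'-\xi'$, so (3) gives $\eta(\gamma)=\eta(\gamma')$. Such differences generate $U_j^s$. Hence $\eta$ is constant on each coset of $U_j^s$ in $\Gamma$.

Finally, take $y,y'$ as in (2), and let $\xi$ be the share of node $j$ in the codeword with input $(y,w_0)$. Then $\sigma(y)+\xi\in\Gamma$, and
$$a(y)\overset{(a)}=\eta(\sigma(y)+\xi)\overset{(b)}=\eta(\sigma(y')+\xi)\overset{(c)}=a(y').$$
Here (a) and (c) are instances of (3), and (b) holds because the two arguments lie in one coset of $U_j^s$. This proves (2) and completes the induction.

*Step 3: the output.* Suppose that $U_j^{\rho-1}\ne0$ for some $j$. Then there are distinct $\xi,\xi'\in X_j$ with $\xi-\xi'\in V_j^{\rho-1}$. Take a codeword with $x_j=\xi$, and change the inputs on one block so that their sum increases by $\xi-\xi'$. The new codeword has $x_j=\xi'$, and its other lost shares are unchanged. By $(\mathrm P_{\rho-1})$, the final view of node $j$ has the same law in both cases. This contradicts repairability, so $d\le\rho-1$. ∎

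**Corollary 1.** *Let $r\ge2$, $z\ge k+2r-2$ and $L\ge2$.*

1. *In Scheme A, any $r$ failures can be securely repaired together, and the minimum number of rounds is $L+1=\log_pq+1$.*
2. *In the same scheme, some single node cannot be securely repaired from some set of $n-r$ helpers.*
3. *The scheme of Lemma 3 is a sum code, but no $r$-set containing nodes 1 and 2 can be securely repaired.*

*Proof.* Parts 1 and 3 follow from Theorem 4 and Lemmas 2 and 3. If part 2 failed, Theorem 3 would give two-round schemes for all single repairs. Running $r$ of them in parallel with independent coins is secure by Lemma 1, contradicting part 1. ∎

For fixed parameters in this range, the largest number of rounds needed by a repairable scheme with $b$-bit shares is therefore $\Theta(b)$. Part 2 shows that replacement nodes can be essential to each other's repair, although they start with no data.

## VI. Lower bound on leakage

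When secure repair is impossible, one may still hope to reveal little. Define the *leakage* of a protocol satisfying repairability as $\max_{|A|=z}I(\mathbf m;c_A,v_A)$. The message of Scheme B has entropy $L\log p$.

**Theorem 5.** *Consider Scheme B and any $I,F$ as in Definition 1. Put $g=1+\lfloor z/(t+1)\rfloor$. Every protocol satisfying repairability has leakage at least*
$$\Big(1-\frac1g\Big)(L-1)\log p,$$
*and some such protocol has leakage at most*
$$\frac{z}{z+t+1}(L-1)\log p.$$
*The two bounds coincide when $t+1$ divides $z$.*

*Proof.* Here $|N|=z+t+1$. Partition $N$ into sets $D_1,\dots,D_g$ of size $t+1$ and a possibly empty remainder. Let $\tau$ list the messages between parts, and let $B_i$ be the factor of $B(\tau)$ on $D_i$, as in Lemma 4. We first show that
$$\prod_{i=1}^g|B_i|\le p^{L-1+g}. \tag{4}$$

Since $|N|\ge K+1$, interpolation gives linear forms $\mu$ and $\lambda$ on $\mathbb F_p^N$ that read the constant term and the coefficient of $\alpha^K$ from a layer. Writing $c^l$ for layer $l$, every word of $C_N$ satisfies
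$$\lambda(c^{l+1})=\mu(c^l)^2\qquad(l<L). \tag{5}$$
Fix $c\in B(\tau)$. Suppose that $c+\delta$ and $c+\varepsilon$ lie in $B(\tau)$, where $\delta$ and $\varepsilon$ are supported on different sets $D_i$. By Lemma 4, $c+\delta+\varepsilon$ is also a codeword. The alternating sum of (5) over these four words gives
$$2\mu(\delta^l)\mu(\varepsilon^l)=0\qquad(l<L).$$

So for each $l<L$, there is at most one $i$ such that varying $c_{D_i}$ within $B_i$ changes the $l$-th message symbol. Let $n_i$ count the layers $l<L$ for which this happens at $i$. Then $\sum_in_i\le L-1$. With the $z$ shares outside $D_i$ fixed, the message determines $c_{D_i}$. Hence $|B_i|\le p^{n_i+1}$, which proves (4).

Now let $A_i=N\setminus D_i$, a set of size $z$. We have
$$\sum_{i=1}^gH(\mathbf m\mid c_{A_i},v_{A_i})\overset{(a)}\le\sum_{i=1}^gH(\mathbf m\mid c_{A_i},\tau)\overset{(b)}\le\sum_{i=1}^gH(c_{D_i}\mid\tau)\overset{(c)}\le(L-1+g)\log p.$$
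Here (a) holds because every message in $\tau$ has an endpoint in $A_i$; (b) holds because $c_N$ determines $\mathbf m$; and (c) follows from (4). Some $A_i$ is therefore left with uncertainty at most $(1+(L-1)/g)\log p$. This is the lower bound.

For the upper bound, one helper announces a uniformly random node $\omega\in N$. The helpers send their first $L-1$ layers to $\omega$. That node decodes $f_1,\dots,f_{L-1}$ and sends each failed node its symbols in these layers. The remaining symbol $c_{e,L}$ is a fixed linear combination of the $c_{i,L}$, $i\in I$, and of $\lambda_L$, which $\omega$ knows. It is delivered by one masked summation as in Construction 1. If $\omega=e$, node $e$ adds the term in $\lambda_L$ locally.

If $\omega\notin A$, the law of $v_A$ depends only on $c_A$, as in the proof of Theorem 1, and nothing leaks. If $\omega\in A$, it depends only on $c_A$ and $f_1,\dots,f_{L-1}$. These are jointly independent of the last message symbol, so at most $(L-1)\log p$ leaks. The choice of $\omega$ is independent of $\mathbf c$, and $\Pr[\omega\in A]\le z/(z+t+1)$. ∎

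## VII. Concluding remarks

For rate-optimal schemes with $z>k$, an additive code of shares is exactly what is needed to repair every single failure from every $n-r$ helpers. Simultaneous repair admits further schemes, and for $z\ge k+\max(t,2t-2)$ their depth determines the number of rounds.

Three cases remain open.

- For $t\ge3$ and $k+t\le z<k+2t-2$, a sum code is necessary and finite depth is sufficient, but we do not know whether finite depth is necessary. The proof of Theorem 4 needs two disjoint blocks.
- With more than $n-r$ helpers the inputs are correlated, so Lemma 4 does not apply.
- For schemes that are not rate-optimal, hiding the message is weaker than hiding the other shares, so Lemma 1 does not apply.
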